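# Facets of the Symmetric Traveling Salesman Polytope That Are Far from Being Facets of the Asymmetric One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every facet of the symmetric traveling salesman polytope gives a valid inequality for the asymmetric polytope. For the classical families this inequality is again facet defining, with a few exceptions on small graphs. We show that there are exceptions on $n$ nodes for every $n\ge 32$, and that the largest codimension of the resulting face has order $n^2$. Cloning nodes does not repair these examples. Deciding whether a given symmetric facet remains a facet is NP-complete. These results come from a new class of symmetric facets, for which we determine exactly the dimension of the directed face.

**Key words:** traveling salesman polytope, facets, symmetric inequalities, directed graphs, covering walks

## 1. Introduction

Let $N$ be a set of $n\ge5$ nodes. The *symmetric traveling salesman polytope* $Q$ is the convex hull of the incidence vectors $y$ of Hamilton cycles in the complete graph on $N$. The *asymmetric* polytope $P$ is the convex hull of the incidence vectors $x$ of directed Hamilton cycles. Cycles of both kinds will be called *tours*. The affine hull of each polytope is given by its degree equations (Grötschel and Padberg [1985]), so

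$$\dim Q=n(n-3)/2,\qquad \dim P=n^2-3n+1 .$$

The substitution $y_{uv}=x_{uv}+x_{vu}$ turns an inequality valid for $Q$ into one valid for $P$, its *directed version*. This is how the cutting planes of the symmetric problem are carried over to the asymmetric one. Do facets remain facets?

Balas [1987, Section 5] recorded this question as open for the comb and clique tree inequalities. It has since been answered affirmatively for these and many other families, apart from exceptions on very few nodes (see Section 6). One might therefore hope for a general theorem, valid for large $n$ or after enough nodes have been cloned. There is no such theorem.

**Theorem 1.1.**

(a) For every $n\ge32$, $Q$ has a facet whose directed version does not define a facet of $P$.

(b) For every $n\ge1248$, $Q$ has a facet, with integer coefficients of absolute value at most 12, whose directed version defines a face of codimension $1+h$ in $P$, where $h\ge(n/480-2)^2$. This face lies in at least $e^{h/128}$ facets of $P$.

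(c) The inequalities in (a) and (b) do not become facet defining for the asymmetric polytope after any cloning of nodes (zero-node lifting).

(d) Given an inequality that is promised to define a facet of $Q$, it is NP-complete to decide whether its directed version defines a facet of $P$.

The order of the codimension in (b) is best possible. The directed face projects onto a facet of $Q$, so its codimension is always less than $n^2/2$.

The mechanism can be seen on a triangle. The three closed walks that run along one side and back determine the lengths of all three sides. A circulation around the triangle, however, has value zero on each of them. So a family of closed walks can determine a symmetric weighting completely and leave an antisymmetric one free. We show how to reproduce such families as the tight tours of a facet.

Section 2 defines the inequalities and describes their tours. Section 3 proves that they define facets of $Q$, and Section 4 computes the dimension of their faces in $P$. Section 5 gives the three families needed for Theorem 1.1. Section 6 discusses earlier work.

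## 2. Covering Systems and Their Tours

Let $I$ be a finite set of *sites* and $\pi$ a metric on $I$, positive on distinct sites. Let $K_1,\dots,K_t$ be subsets of $I$, called *clauses*, with repetitions allowed. A *cover* is a set of sites that meets every clause.

A *walk* is a cyclic sequence $W=(i_1,\dots,i_k)$ of sites, with immediate repetitions suppressed. Its terms are its *positions*, and its consecutive pairs are its *steps*. For a function $\beta$ on $I\times I$, always taken to vanish on the diagonal, $\beta(W)$ is the sum of $\beta$ over the steps. A walk is *covering* if its sites form a cover, and *tight* if in addition $\pi(W)=1$. Let $L$ be the largest number of steps in a tight walk.

These data form a *covering system* if the following conditions hold.

- **(C1)** Every covering walk has $\pi(W)\ge1$.
- **(C2)** The only symmetric function $\beta$ with $\beta(W)=0$ for all tight walks is $\beta=0$.
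- **(C3)** Every clause contains a cover of size two.
- **(C4)** Every site belongs to at least $L+3$ of the $t$ clauses.

If every site is in some clause, (C4) can be arranged by repeating clauses. By (C2), each pair of distinct sites is a step of some tight walk. The triangle inequality then gives

$$\pi(i,j)\le 1/2\qquad\text{for all } i,j\in I. \tag{1}$$

Also $L\ge2$, so every site lies in at least five clauses.

**The graph.** For each clause $K_s$ we make a set $T_s$ of nodes, called a *tooth*, and assign each node a site in $K_s$. Choose a *center* $o_s\in K_s$. For every other $i\in K_s$, take four nodes $q,p,p',q'$, with $p,p'$ at site $i$ and $q,q'$ at site $o_s$. The path $(q,p,p',q')$ is a *segment*, and the edges $qp$ and $p'q'$ are *links*. A tooth may also contain any number of *extra nodes* at its center. Each of these counts as a one-node segment.

Let $N$ be the disjoint union of the teeth and $\Lambda$ the set of links. Functions of sites will also be applied to nodes, so that $\pi(u,v)$ is the distance between the sites of $u$ and $v$. An edge is *level* if its ends have the same site. We write $E(S)$ for the edges inside a node set $S$ and $\delta(S)$ for those leaving it.

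The inequality of the covering system is

$$f(y):=\sum_{e\notin\Lambda}\pi(e)y_e+\sum_{e\in\Lambda}\pi(e)(1-y_e)+\sum_{s=1}^t\bigl(|T_s|-1-y(E(T_s))\bigr)\ \ge\ 1. \tag{2}$$

We write $f(x)$ for the left side of its directed version. Tours with $f=1$ are *tight*.

The *defect* of a Hamilton path $R$ of a tooth is the sum of $\pi(e)$ over the symmetric difference of $R$ and the set of links of that tooth.

**Proposition 2.1.** A Hamilton path of a tooth, with ends $u$ and $v$, has defect at least $\pi(u,v)$.

*Proof.* We may assume that $u$ and $v$ have different sites. Replace every node by its site. The links become pairs of parallel edges, so they have even degree at every site. The symmetric difference therefore has odd degree exactly at the sites of $u$ and $v$, and contains a path between them. Apply the triangle inequality. ∎

A *visit* of a tour to a tooth is a maximal subpath inside the tooth. The *shadow* of a directed tour is the walk obtained by listing, in order, the sites of the first and last nodes of all visits. The shadow is covering, since every tooth is visited.

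**Proposition 2.2.** A tour $x$ with shadow $W$ satisfies $f(x)\ge\pi(W)$. Hence (2) is valid, and tight tours have tight shadows.

*Proof.* An edge between different teeth contributes equally to both sides. For a tooth visited once, use Proposition 2.1. A tooth visited $r\ge2$ times contributes $r-1\ge r/2$ to the last sum in (2). By (1), its visits contribute at most $r/2$ to $\pi(W)$. ∎

A tour that visits some tooth three times has $f\ge2$. So (2) is not an equation on either polytope.

Call a Hamilton path of a tooth *direct* if equality holds in Proposition 2.1, and *clean* if its defect is zero. A clean path begins and ends at the same site. A *ring* is a Hamilton cycle of a tooth formed by joining its segments in any cyclic order and with any directions. It consists of all links of the tooth together with level edges. Every node lies on a level edge of each ring.

**Proposition 2.3.** The following paths are direct.

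(i) A ring with one edge deleted. In particular, every node is an end of a clean path.

(ii) The path obtained from a directed ring by deleting level arcs $(u,u^+)$ and $(v,v^+)$ at different sites and adding the edge $uv$. Such a ring exists for every edge $uv$ of the tooth that is neither level nor a link.

(iii) The path $p,q,q',p'$ followed by all the other segments, where $(q,p,p',q')$ is a segment and is not the only one.

(iv) The path $p',q',q,p,\bar p,\bar q,\dots,\bar q',\bar p'$, where $(q,p,p',q')$ and $(\bar q,\bar p,\bar p',\bar q')$ are distinct segments and the dots stand for the remaining segments.

*Proof.* In each case at most one edge contributes to the defect, and that edge joins the sites of the two ends.

For the existence claim in (ii), note that a segment can be directed so that any specified node is followed by a level arc. This settles the case of different segments. Within one segment the relevant edges are $pq'$ and $p'q$, and one of the two directions serves for each. ∎

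A tour is *built on* a covering walk $W$ as follows. Choose a direct path in every tooth. Put each clean path at a position of $W$ with the same site, so that every position receives at least one. Put each other path, running from site $i$ to site $j$ say, on a step from $i$ to $j$, at most one to a step. Traverse the paths in the order given by $W$, using any order within a position. The resulting tour has $f=\pi(W)$.

**Proposition 2.4.** Let $W$ be a covering walk with at most $L$ steps. Any placement of clean paths of at most four teeth extends to a tour built on $W$. Moreover, given one tooth, clean paths of the other teeth can be placed so as to occupy every position.

*Proof.* By (C4), distinct unused teeth can be assigned greedily to the empty positions. Each remaining tooth has a suitable position because $W$ is covering. ∎

## 3. Facets of the Polytope $Q$

Let $F$ be the face of $P$ on which $f=1$. We first put the equations of $F$ into a normal form.

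**Proposition 3.1.** Let the linear form $ax=\sum a(u,v)x_{uv}$ be constant on $F$. After a combination of the degree equations is subtracted, there is a function $\beta$ on $I\times I$ such that:

(i) $a(u,v)=\beta(u,v)$ whenever $u$ and $v$ lie in different teeth;

(ii) for each tooth $T$ there is a number $\gamma_T$ such that $a(R)=\beta(u,v)+\gamma_T$ for every direct path $R$ of $T$ from $u$ to $v$;

(iii) $\beta(W)$ has the same value for all tight walks $W$.

*Proof.* Let $u,u'$ be nodes at site $i$ in different teeth. Fix clean paths $R$ from $u$ to $\bar u$ and $R'$ from $u'$ to $\bar u'$. Let $v$ be any node in a third tooth, and let $z$ be a node at site $i$ in a fourth.

Some tight walk has a step from the site of $v$ to $i$, or passes through $i$ if these sites coincide. Proposition 2.4 therefore gives a tight tour containing $v,R,R',z$ consecutively. Interchanging $R$ and $R'$ gives another tight tour. Thus

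$$a(v,u)-a(v,u')=a(\bar u',u)+a(\bar u,z)-a(\bar u,u')-a(\bar u',z).$$

Since five teeth meet site $i$, any two choices of $v$ can be treated with the same $z$. So the difference $D(u,u'):=a(v,u)-a(v,u')$ is the same for all $v$ outside the teeth of $u$ and $u'$. This also holds when $u,u'$ have the same site and the same tooth: compare both with a node at that site in a further tooth.

The function $D$ is additive on triples of nodes at one site, so $D(u,u')=\alpha_u-\alpha_{u'}$ for suitable numbers $\alpha_u$. Subtract $\alpha_u$ times the indegree equation of each $u$. Now the coefficient of an arc between different teeth depends on its head only through the site.

The reversed argument, using outdegree equations, does the same for tails and preserves the property for heads. Let $(v,u)$ and $(v',u')$ be arcs between different teeth with the same pair of sites. Choose $u''$ at the site of $u$, outside the teeth of $v$ and $v'$. Then

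$$a(v,u)=a(v,u'')=a(v',u'')=a(v',u').$$

So these coefficients are given by a function $\beta$ of the two sites. A final subtraction of degree equations makes its diagonal zero. This proves (i).

Suppose a tour built on $W$ uses in each tooth $T_s$ the path $R_s$ from $u_s$ to $v_s$. Its value is

$$\beta(W)+\sum_s\bigl(a(R_s)-\beta(u_s,v_s)\bigr). \tag{3}$$

Let $i,j$ be distinct sites of a tooth $T$. Take a tight walk with a step from $i$ to $j$, and occupy all its positions with the other teeth. We may complete the tour with any clean path of $T$ at $i$, any clean path at $j$, or any direct path from $i$ to $j$. By (3), all these paths have the same value of $a(R)-\beta(u,v)$. This proves (ii), and (3) then gives (iii). ∎

The face $F$ is invariant under reversal of all arcs. Hence the symmetric and antisymmetric parts of a form in normal form are again constant on $F$ and in normal form.

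**Theorem 3.2.** For every covering system, (2) defines a facet of $Q$.

*Proof.* Let $a$ be a symmetric form constant on $F$. We show that it is a combination of the degree equations and the linear part of $f$.

We may assume that $a$ is in normal form with $\beta$ symmetric. By Proposition 3.1(iii) and (C2), $\beta$ is a multiple of $\pi$. Subtract the same multiple of the linear part of $f$. Then $a$ vanishes between teeth, and all direct paths of a given tooth have equal value.

Fix a tooth $T_s$. By Proposition 2.3(i), all edges of a ring have the same coefficient. All rings share the links, so this coefficient $\mu_s$ does not depend on the ring. Every direct path therefore has value $(|T_s|-1)\mu_s$.

The paths in Proposition 2.3(ii) now give coefficient $\mu_s$ to every edge that is neither level nor a link. The only level edges that may lie in no ring are the edges $qq'$ joining the ends of a segment. The paths in (iii) give these the coefficient $\mu_s$ too. Hence

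$$ay=\sum_s\mu_s\,y(E(T_s)).$$

By (C3), $K_s$ contains a cover $\{i,j\}$. Delete from a ring of $T_s$ one level edge at $i$ and one at $j$. Insert clean paths of all the other teeth into the two gaps, with matching sites and at least one in each gap. The resulting tour is tight. It visits $T_s$ twice and every other tooth once. Comparing it with a tour built on a tight walk gives $\mu_s=0$. ∎

## 4. The Corresponding Faces of $P$

An antisymmetric function $\theta$ on $I\times I$ is a *gradient on* $K\subseteq I$ if $\theta(i,j)=\varphi(j)-\varphi(i)$ for some $\varphi$ and all $i,j\in K$. Call $\theta$ *admissible* if it is a gradient on every clause and $\theta(W)=0$ for every tight walk. Gradients on $I$ are admissible. Let

$$h:=\dim\bigl(\text{admissible functions}\,/\,\text{gradients on } I\bigr).$$

Topologically, $h$ is the first Betti number of the complete graph on $I$ after discs have been attached along all tight walks and all triangles contained in a clause.

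**Theorem 4.1.** The linear forms constant on $F$ are exactly the combinations of the degree equations, the linear part of $f$, and the forms $\theta x=\sum\theta(u,v)x_{uv}$ with $\theta$ admissible. The codimension of $F$ in $P$ is $1+h$. In particular, the directed version of (2) defines a facet if and only if $h=0$.

*Proof.* Suppose $\theta$ is a gradient on every clause. Its sum along a visit to a tooth then depends only on the two ends. So a tour $x$ with shadow $W$ satisfies

$$\theta x=\theta(W). \tag{4}$$

By Proposition 2.2, admissible forms vanish on $F$.

Conversely, put a form constant on $F$ into normal form. Its symmetric part was treated in Theorem 3.2. Let $a$ be its antisymmetric part, and write $\theta$ for the associated function $\beta$. Reversing a clean path shows that every $\gamma_T$ is zero. Reversing a tight walk shows that $\theta(W)=0$ for all tight walks. In particular,

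$$a(R)=\theta(u,v)\quad\text{for every direct path $R$ from $u$ to $v$.} \tag{5}$$

Fix a tooth $T$ with center $o$ and put $\varphi(i)=\theta(o,i)$. We claim that inside $T$ both $a$ and $\theta$ equal the gradient of $\varphi$.

Let $Z$ be a directed ring. On its arcs $\theta$ equals the gradient of $\varphi$, because each arc is level or has an end at the center. By (5), the sum of $a-\theta$ over $Z-e$ is zero for every arc $e$ of $Z$. Hence $a=\theta$ on $Z$.

The path in Proposition 2.3(ii) runs forward from $u^+$ to $v$, crosses to $u$, and runs backward to $v^+$. So (5) gives

$$a(u,v)=2\bigl(\varphi(v)-\varphi(u)\bigr)-\theta(u,v). \tag{6}$$

If $u$ or $v$ is at the center, (6) proves the claim for $(u,v)$. The paths in (iii) then give $a(q,q')=0$ for the ends of a segment.

Finally let $u,v$ be at different sites, neither of them the center. The path in (iv), with $p=u$ and $\bar p=v$, gives $a(u,v)=\theta(u,v)$. Together with (6), this proves the claim. Thus $\theta$ is admissible and $ax=\theta x$.

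An antisymmetric combination of degree equations has zero sum on every directed triangle. So $\theta x$ is such a combination exactly when $\theta$ is a gradient on $I$. Since $f$ is symmetric and not constant on $P$, the codimension is $1+h$. ∎

We next consider cloning. Define $c$ by

$$cy=\sum_e\pi(e)y_e+\sum_{uv\in\Lambda}\pi(u,v)\,y(\delta(\{u,v\}))+\frac12\sum_s y(\delta(T_s)),$$

and let $c_0=1+t+3\sum_{e\in\Lambda}\pi(e)$. On tours, $cy-c_0=f(y)-1$.

The coefficients $c$ satisfy the triangle inequality, and every node is the middle node of a triangle in which equality holds. Indeed, in a segment, $p$ lies between $q$ and $p'$, and $q$ lies between $p$ and $q'$. An extra node lies between $q$ and $q'$. Thus $cy\ge c_0$ is the *tight triangular form* of (2), in the sense of Naddef and Rinaldi [1993].

*Cloning* replaces each node by a nonempty set of copies. Edges between copies of one node get coefficient zero, all other edges inherit their coefficients from $c$, and $c_0$ is unchanged.

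**Proposition 4.2.** After any cloning, the directed version of $cy\ge c_0$ is valid and defines a face of codimension at least $1+h$.

*Proof.* A tour of the enlarged graph projects to a closed route through all nodes of $N$, possibly with repetitions. Let $y$ count its edges, and define its visits and its shadow $W$ as before. Then $cy-c_0+1$ is the sum of the following terms:

- $\pi(e)y_e$ for each edge $e$ that is not a link;
- $\pi(u,v)\bigl(y_{uv}+y(\delta(\{u,v\}))-3\bigr)$ for each link $uv$;
- the number of visits minus one, for each tooth.

The factor multiplying $\pi(u,v)$ is nonnegative, and it is at least one if $y_{uv}$ is even. The proofs of Propositions 2.1 and 2.2 therefore apply, with symmetric differences taken modulo two. They give $cy-c_0+1\ge\pi(W)\ge1$.

So tight tours again have tight shadows. By (4) they satisfy all the admissible equations. These remain independent as in Theorem 4.1. ∎

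## 5. Three Families

### Three sites

Let $I=\{1,2,3\}$, with all distances $1/2$. Take the clauses $\{1,2\}$ and $\{1,3\}$ three times each, and $\{2,3\}$ twice. The covers are the sets of at least two sites. The tight walks are the three walks $(i,j)$, so $L=2$ and (C1)–(C4) hold.

The eight teeth have 32 nodes, and extra nodes give any $n\ge32$. Let $H_i$ be the set of nodes at site $i$. By the degree equations, (2) is equivalent to

$$g(y):=\sum_{i=1}^3y(E(H_i))+2y(\Lambda)+2\sum_{s=1}^8y(E(T_s))\ \le\ 3n-2, \tag{7}$$

since $g=3n-2f$ on tours. Write $x(H_i,H_j)$ for the sum of $x$ over arcs from $H_i$ to $H_j$.

**Theorem 5.1.** Inequality (7) defines a facet of $Q$. Its directed version defines a face of codimension two in $P$. It is the average of the two inequalities

$$g(x)\pm\bigl(x(H_1,H_2)-x(H_2,H_1)\bigr)\le 3n-2, \tag{8}$$

each of which defines a facet of $P$.

*Proof.* Every antisymmetric function on $I$ is admissible, so $h=3-2=1$. Theorems 3.2 and 4.1 give the first two assertions.

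By (4), $w=x(H_1,H_2)-x(H_2,H_1)$ is the winding number of the shadow around the triangle. The shadow has at least $\max(2,3|w|)\ge2+|w|$ steps. Proposition 2.2 gives $2f(x)\ge2+|w|$, which is (8).

Each inequality (8) is tight on $F$ and on a tour built on one of the two directed triangles. That tour lies outside $F$, and its reversal satisfies the inequality strictly. So each inequality defines a proper face strictly containing $F$, hence a facet. ∎

### Quadratic codimension

We now want many pairs of sites that share no clause and occur together only in a two-step tight walk. To keep $n$ proportional to the number of sites, we use a bounded number of clauses.

Fix $m\ge3$. Color the set $D=\{1,\dots,3m\}$ by residues modulo 3. For distinct $u,v\in D$ put

$$d(u,v)=\begin{cases}2&\text{if } |u-v|\equiv2\pmod 3,\\ 1&\text{otherwise.}\end{cases}$$

For $1\le r\le m-1$, let

$$M_r=\{3,6,\dots,3r\}\cup\{3r+1,3r+4,\dots,3m-2\}.$$

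The $m$ elements of $M_r$ are at mutual distance one. Every element of $D\setminus M_r$ is at distance two from $3r$ or from $3r+1$.

Add *auxiliary sites* $z_1,\dots,z_{m-1}$ at mutual distance one. Let $d(z_r,u)=1/2$ for $u\in M_r$ and $d(z_r,u)=3/2$ for $u\in D\setminus M_r$. Then $d$ is a metric.

Let $I$ consist of two copies $X,Y$ of this space. Put $\pi=d/4$ within each copy and $\pi=1/2$ between the copies. Take the following six clauses, each four times:

- $X$ together with one color class of the copy of $D$ in $Y$;
- $Y$ together with one color class of the copy of $D$ in $X$.

**Theorem 5.2.** These data form a covering system with $h=(m-1)^2$.

*Proof.* A set is a cover if and only if it meets both $X$ and $Y$, or contains all three colors in one copy. A walk that meets both copies has length at least one, with equality exactly when it has two steps. Any three elements of $D$ with different colors include a pair at $d$-distance two, so their triangle has $d$-length at least four. This proves (C1).

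Every clause meets both copies, which gives (C3). All distances are at least $1/8$, so $L\le8$. Each site is in at least twelve clauses, which gives (C4).

For (C2), let a symmetric $\beta$ vanish on all tight walks. The two-step walks give $\beta=0$ between the copies. Now work in one copy.

If $u<v<w$ and $v-u\equiv w-v\equiv1\pmod3$, both $(u,v,w,v)$ and $(u,v,w)$ are tight. Hence

$$\beta(u,v)=-\beta(v,w),\qquad \beta(u,w)=0.$$

The second equation covers all pairs at distance two. The first gives numbers $s_v$, for $2\le v\le3m-1$, with $\beta(v,w)=s_v=-\beta(u,v)$ for all such $u,w$. Consecutive numbers $s_v$ are negatives of each other, and the pair $(2,6)$ gives $s_2=-s_6$. So all $s_v$ vanish. Thus $\beta(u,v)=0$ whenever $u<v$ and $v-u\equiv1$.

If $u<v$ have the same color, the tight walk $(u,u+1,v-1,v)$ gives $\beta(u,v)=0$. Therefore $\beta=0$ on $D$. We have also seen that every pair in $D$ is a step of a tight walk.

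A step of a tight walk may be replaced by any route of the same length. For distinct $u,v\in M_r$, the route $u,z_r,v$ gives $\beta(u,z_r)+\beta(z_r,v)=0$. Since $|M_r|\ge3$, these coefficients are zero. For $v\in D\setminus M_r$, use the same route with $u\in M_r$ at distance two from $v$.

Finally, for $r\ne r'$, choose $u\in M_r\setminus M_{r'}$ and $v\in M_{r'}$ with $d(u,v)=2$. The route $u,z_r,z_{r'},v$ gives $\beta(z_r,z_{r'})=0$. This proves (C2).

Call a pair *special* if it consists of an auxiliary site of $X$ and an auxiliary site of $Y$. No clause contains a special pair. The only tight walk that uses one traverses it once in each direction. So every antisymmetric function supported on the special pairs is admissible. Such a function is a gradient only if it is zero, because the other pairs form a connected graph.

Conversely, let $\theta$ be admissible. Using the clauses that contain $X$, subtract a gradient so that $\theta$ vanishes on $X$ and between $X$ and the colored sites of $Y$. The clauses that contain $Y$ then show that $\theta$ vanishes among the colored sites of $Y$. They also allow us to adjust the potentials of its auxiliary sites so that $\theta$ vanishes on all pairs that are not special. Hence $h=(m-1)^2$. ∎

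**Corollary 5.3.** For this system, $F$ lies in at least $e^{h/128}$ facets of $P$.

*Proof.* Identify the antisymmetric functions supported on special pairs with $\mathbb R^h$. By Theorem 4.1, each facet containing $F$ has an inequality $\kappa(f(x)-1)+\theta x\ge0$ with $\theta\in\mathbb R^h$. Applying it to a tour and its reversal gives $\kappa(f(x)-1)\ge|\theta x|$. So $\kappa>0$, and we normalize to $\kappa=1$. Let $\Theta$ be the set of vectors $\theta$ that occur.

Consider a triangle formed by a special pair and a colored site. A tour built on it has $f\le3/2$. Hence $\Theta\subseteq[-1/2,1/2]^h$.

On the other hand, $f(x)+\theta x\ge1$ is valid for every $\theta\in[-1/16,1/16]^h$. By Proposition 2.2 and (4), it suffices to check that $(\pi+\theta)(W)\ge1$ for covering walks $W$. The number of steps between $X$ and $Y$ is even. The claim is clear if this number is zero or at least four. If it is two, either $W$ has only these two steps and $\theta(W)=0$, or $\pi(W)\ge9/8$ and $\theta(W)\ge-1/8$.

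Modulo the degree equations, a valid inequality tight on $F$ is a nonnegative combination of the facet inequalities containing $F$. Comparing symmetric parts, we see that the convex hull of $\Theta$ contains $[-1/16,1/16]^h$.

Thus each $\varepsilon\in\{-1,1\}^h$ satisfies $\varepsilon\cdot\theta\ge h/16$ for some $\theta\in\Theta$. By Hoeffding's inequality, one $\theta$ serves at most a fraction $e^{-h/128}$ of the vectors $\varepsilon$. ∎

The 24 teeth have $96(5m-2)$ nodes in all. Given $n\ge1248$, take the largest $m$ for which this is at most $n$, and add extra nodes. Then $m-1\ge n/480-2$. The coefficients of the variables in $8f$ are integers between $-12$ and $4$. Together with Theorems 3.2, 4.1 and 5.1 and Proposition 4.2, this proves parts (a), (b) and (c) of Theorem 1.1.

### Recognition

**Theorem 5.4.** From a formula in conjunctive normal form one can construct, in polynomial time, a facet defining inequality for a symmetric traveling salesman polytope whose directed version is facet defining if and only if the formula is satisfiable.

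*Proof.* Let the formula have $k-1$ variables. By adding variables, one forced to be true and one forced to be false, we may assume that $k\ge6$ and that every satisfying assignment uses both truth values.

Let $A=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_k\}$. For $i<k$, regard $a_i$ and $b_i$ as the positive and negative literals of variable $i$. Let $V=A\cup B\cup\{e_1,e_2\}$. Call $S\subseteq V$ *good* if at least one of the following holds.

1. For some $r\in\{0,1,2\}$, $S$ contains $e_1$, $e_2$, at least $r$ elements of $B$ and at least $k-2-r$ elements of $A$.
2. $S$ contains at least $k-1$ elements of $A\cup\{e_1\}$, or at least $k-1$ elements of $A\cup\{e_2\}$.
3. $S$ contains at least $k-1$ elements of $B$.
4. $S$ meets every pair $\{a_i,b_i\}$ with $i<k$, and every clause of the formula.

Containing at least $q$ elements of a set $U$ means meeting every subset of $U$ of size $|U|-q+1$. There are polynomially many such subsets when $q$ or $|U|-q$ is bounded. Goodness is thus a disjunction of seven conditions, each of which requires $S$ to meet all sets in a list of polynomial length. Forming all unions of one set from each list gives a single such list, whose transversals are the good sets.

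Add a site $z$, and append the sets $V$, $\{z,e_1\}$ and $\{z,e_2\}$ to this list. Call the result $\mathcal K$. Its transversals have at least $k$ elements. Those with exactly $k$ are of four types:

- *Type 1:* $k$-subsets of $V$ containing $e_1,e_2$ and at most two elements of $B$.
- *Type 2:* $z$ with $k-1$ elements of $A\cup\{e_1\}$ or of $A\cup\{e_2\}$.
- *Type 3:* $z$ with $k-1$ elements of $B$.
- *Type 4:* $z$ with the literals of a satisfying assignment.

Add three *far sites*. Put $\pi=1/k$ within $V\cup\{z\}$, $\pi=1/2$ between far sites, and $\pi=1/4$ on the remaining pairs. The clauses of the system are all unions of a member of $\mathcal K$ with two far sites, each repeated $k+3$ times.

A cover contains two far sites or a transversal of $\mathcal K$, so (C1) and (C3) hold. The tight walks are of two kinds. The first are the Hamilton cycles on the sets of types 1–4. The second go from one far site to another and back, passing at most one site of $V\cup\{z\}$ in each direction. Hence $L=k$, and (C4) holds.

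To prove (C2), let a symmetric $\beta$ vanish on tight walks. Walks of the second kind give $\beta=0$ on every pair that involves a far site. On each set $S$ of types 1–4, the description of the affine hull of the symmetric polytope gives

$$\beta(u,v)=\alpha^S_u+\alpha^S_v,\qquad \sum_{u\in S}\alpha^S_u=0.$$

Here $\alpha_u^S$ is determined by the values of $\beta$ on any triangle of $S$ through $u$.

For sets of type 1, the triangles $\{u,e_1,e_2\}$ show that $\alpha_u^S$ does not depend on $S$ when $u\in A\cup B$. Any two such elements lie in a common set of type 1, so the values at $e_1,e_2$ do not depend on $S$ either. Exchanging one element for another shows that $\alpha_u$ has one value $\alpha$ on $A\cup B$. Thus

$$\alpha_{e_1}+\alpha_{e_2}+(k-2)\alpha=0.$$

Sets of type 2 have these same values on $V$. Any two of them share an element of $A$, so they also have a common value $\alpha_z$. They give

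$$\alpha_z+(k-1)\alpha=0,\qquad \alpha_z+\alpha_{e_j}+(k-2)\alpha=0\quad(j=1,2).$$

Hence all these numbers are zero. The sets of type 3 now give $\beta(z,b)=0$ for $b\in B$. This proves (C2), so (2) defines a facet of $Q$.

It remains to find $h$. Let $\theta$ be admissible. Using the clauses that contain $V$, subtract a gradient so that $\theta$ vanishes on all pairs not containing $z$. The clauses containing $z$ force $\theta(z,\cdot)$ to be constant on $e_1,e_2$ and the far sites. We normalize this constant to zero.

The only remaining conditions are that $\theta(z,\cdot)$ be constant on $S\setminus\{z\}$ for each $S$ of type 2, 3 or 4. Type 2 makes it zero on $A$. Type 3 makes it constant on $B$. This last constant is forced to be zero exactly when a set of type 4 exists.

So $h=0$ if the formula is satisfiable, and $h=1$ otherwise. Apply Theorem 4.1. ∎

Under the promise in Theorem 1.1(d), a list of $\dim P$ affinely independent tight directed tours certifies a positive answer. This completes the proof of Theorem 1.1.

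## 6. Relation to Earlier Work

Grötschel and Padberg [1985] survey the early results on directed versions. Fischetti [1991, 1995] showed that, outside the smallest cases, comb and clique tree inequalities define facets of $P$. These are the classes that Balas [1987] lists as undecided.

The closest work is that of Queyranne and Wang [1995]. They proved the corresponding statement for path, wheelbarrow, chain and ladder inequalities and for a class of compositions. They also showed that exactly four types of facets of $Q$ fail to give facets of $P$ for $n\le8$. Chopra and Rinaldi [1996] obtained positive results for the major families in the graphical relaxation. We know of no earlier infinite family of exceptions.

The smallest tooth comes from the asymmetric assignment polytope of Balas. Split each node of a digraph into two nodes joined by a required edge, as in Jonker and Volgenant [1983]. A directed 2-cycle then becomes a four-node tooth with two links, and the constraint $x_{ij}+x_{ji}\le1$ becomes the subtour constraint of that tooth. The odd closed alternating trail inequalities combine such constraints with one parity condition. Inequality (2) uses a parity condition at every site.

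Several other ingredients are familiar. Proposition 2.1 is the parity argument of Edmonds and Johnson [1973] for the postman problem. Covering walks are close to the solutions of the generalized traveling salesman problem, whose polytope was studied by Fischetti, Salazar González and Toth [1995]. The auxiliary sites of Theorem 5.2 are vertices of the tight span of $D$, in the sense of Dress [1984]. Cloning is treated by Naddef and Rinaldi [1993] for $Q$ and by Balas and Fischetti [1993] for $P$. Fiorini [2006] used the topology of surfaces to produce facets of the linear ordering polytope.

Papadimitriou and Wolfe [1988] proved that recognizing the facets of $Q$ is $D^p$-complete. Theorem 5.4 concerns a different difficulty, since its inequalities are always valid and always facet defining for $Q$.

## 7. Conclusion

A facet of the symmetric traveling salesman polytope can give a face of the asymmetric polytope whose codimension is a constant fraction of the full dimension. Neither large $n$, small coefficients nor cloning guarantees a facet. Unless NP = co-NP, the facets that fail admit no general short certificates of failure.

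For the inequalities (2), the loss of dimension is given exactly by Theorem 4.1. When $h>0$ they are implied by asymmetric facets, of which (8) is an explicit pair. We have not treated the orders $9\le n\le31$, and we have not determined the best constant in the quadratic bound.
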